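# On the Generalization Bounds for Out-of-distribution Adversarial Robustness: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for out-of-distribution (OOD) adversarial robustness must account for both a change of environment and an attack on the input. The main theorem of Zou and Liu (NeurIPS 2023) gives such a guarantee for $t$ training environments, and its proof combines $2t+2$ uniform deviation bounds. We show that one suffices. The empirical discrepancy between two environments is, in expectation, at least their population discrepancy, so it never has to be estimated. The theorem then follows from one symmetrization and one application of McDiarmid's inequality, with no union bound. Under the same assumptions, this proof gives smaller constants and removes both the per-environment Rademacher complexity and the $\ln t$ term. The same two steps also prove their average-case theorem.

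## 1 Introduction

A deployed classifier may meet an environment that was absent from its training data, and its inputs may be perturbed by an attacker. Performing well in the face of both is called **OOD adversarial robustness**.

Zou and Liu [17] give two generalization theorems for this problem. Their main theorem [17, Theorem 3.3], which underlies their RDANN algorithm, treats **limited environments**. It bounds the adversarial risk on an unseen target by the training risk, the empirical discrepancies between the training environments, the distance from the target to their convex hull, and sampling terms. The other [17, Theorem 3.1] treats the **average case**, in which environments are drawn from a prior.

The proof of the main theorem passes through a chain of population and empirical mixtures. To control the links, it proves uniform convergence in both directions, for the pooled sample and for every environment separately. All but one of these estimates can be replaced by the following observation. For any fixed predictor,

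$$
\text{risk on }\mathcal D_j-\text{risk on }\mathcal D_i
=\mathbb E\big[\text{risk on }\widehat{\mathcal D}_j-\text{risk on }\widehat{\mathcal D}_i\big]
\le \mathbb E\, d(\widehat{\mathcal D}_i,\widehat{\mathcal D}_j),
$$

where hats denote empirical distributions and $d$ is the discrepancy. The right-hand side does not depend on the predictor, so the inequality is already uniform over the hypothesis class.

Table 1: The two proofs of the limited-environment theorem, for $t$ environments, $n$ examples per environment, and a loss in $[0,U]$.

| | Zou and Liu [17] | This paper |
|---|---|---|
| One-sided uniform deviation bounds | $2t+2$ | $1$ |
| Uses of McDiarmid's inequality | two per bound | one in total |
| Union bound | over all of the above | none |
| Complexity terms | $4\mathfrak R_{tn}+2\mathfrak R_n$ | $2\mathfrak R_{tn}$ |
| Confidence terms | $6U\sqrt{\frac{\ln(8/\delta)}{2tn}}+3U\sqrt{\frac{\ln(16t/\delta)}{2n}}$ | at most $4U\sqrt{\frac{\ln(1/\delta)}{2tn}}+U\sqrt{\frac{\ln(1/\delta)}{2n}}$ |

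This paper makes three **contributions**:

1. We prove the main theorem of [17] by showing that a single random variable has nonpositive mean and bounded differences. The only result we quote is McDiarmid's inequality, which the original proof also quotes.
2. The resulting bound improves each sampling term of the original (Table 1).
3. We prove the average-case theorem in the same way, without two of its four sampling terms.

We review earlier work in §2, state the results in §3, and conclude in §4. Appendix A contains the complete proofs.

## 2 Related Work

### 2.1 Adversarial robustness and uniform convergence

[9, 16] analyze adversarial generalization through the Rademacher complexity [3] of the class of worst-case losses. Like [17], we work with that class. Our two probabilistic tools are classical: symmetrization [7, 3] and the bounded differences inequality [12]. The device of applying the latter directly to a uniform deviation minus a data-dependent penalty comes from the model selection literature; see [2].

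### 2.2 Out-of-distribution generalization

[1] bound the target risk through the projection of the target onto the convex hull of the sources. The discrepancy used in [17] is that of [13], applied to the adversarial loss. [6] prove a margin-based convex hull bound. Like [17], they pay per-environment complexities to pass from population to empirical discrepancies, while we pay none.

[10] bound the excess risk of weighted multi-source training using a weighted sum of per-source complexities. A weighted uniform convergence bound of that kind, applied to the projection of the target, would offer another route to the theorem. That route keeps the per-environment complexities, while ours needs only the ordinary complexity of the pooled sample.

In the average case, [4, 8, 15, 17] split the error into a between-environment part and a within-environment part. The use of one example per environment to control the first part appears in [4]. We use the same idea to control the whole error at once.

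### 2.3 The bias of empirical distances

The upward bias of plug-in distances is well known, notably for Wasserstein distances. [5] use it to obtain empirical upper bounds, and [14] study how to reduce it. We do not claim this fact as new. Our contribution is to observe that it makes the per-environment analysis of [17] unnecessary. We know of no published proof of [17, Theorem 3.3] other than the original.

## 3 Theoretical Analysis

We treat the two settings in the order used in [17].

**Notations.** Write $[m]=\{1,\dots,m\}$, and let $\Delta^{t-1}$ be the set of probability vectors in $\mathbb R^t$. For a distribution $P$ and a function $g$, write $Pg=\mathbb E_{z\sim P}\,g(z)$. Throughout, $\delta\in(0,1)$.

**Setups.** Fix a nonempty class $\mathcal H$ of predictors $\mathcal X\to\mathcal Y$, a loss $\ell$ with values in $[0,U]$, and a nonempty set $\mathcal B(\boldsymbol x)\subseteq\mathcal X$ of allowed perturbations of each input $\boldsymbol x$. For $z=(\boldsymbol x,y)$, put

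$$
g_h(z)=\sup_{\boldsymbol x'\in\mathcal B(\boldsymbol x)}\ell(h(\boldsymbol x'),y)\in[0,U],
\qquad \widetilde{\mathcal G}=\{g_h:h\in\mathcal H\}.
$$

All suprema over $g$ range over $\widetilde{\mathcal G}$. As is implicit in [17], the suprema that occur are assumed measurable. The adversarial risk and the adversarial discrepancy are

$$
\mathcal R^{\mathcal B}_P(\ell,h)=Pg_h,
\qquad
d(P,Q)=d^{\mathcal B}_{\ell(\mathcal H)}(P,Q)=\sup_g|Pg-Qg|.
$$

The empirical Rademacher complexity of $\widetilde{\mathcal G}$ on $Z=(z_1,\dots,z_m)$ is

$$
\mathfrak R(Z)=\mathbb E_{\boldsymbol\sigma}\sup_g\frac1m\sum_{k=1}^m\sigma_kg(z_k),
$$

where the $\sigma_k$ are independent uniform signs. It is nonnegative, since the sum has mean zero for each fixed $g$.

Given environments $\mathcal D_1,\dots,\mathcal D_t$, the training sample $S=(z_{ik})_{i\in[t],k\in[n]}$ has independent entries $z_{ik}\sim\mathcal D_i$. Its $i$-th row $S_i$ has empirical distribution $\widehat{\mathcal D}_i$. We set $\widehat{\mathcal D}=\frac1t\sum_i\widehat{\mathcal D}_i$ and $\mathfrak R_{tn}(\widetilde{\mathcal G})=\mathfrak R(S)$.

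### 3.1 The Average Case

Here $\mathcal D_1,\dots,\mathcal D_t$ are drawn independently from a prior $p$, and the quantity of interest is $\mathcal L_p^{\mathcal B}(\ell,h)=\mathbb E_{\mathcal D\sim p}\,\mathcal R^{\mathcal B}_{\mathcal D}(\ell,h)$. As in the proof in [17], $\mathfrak R_t(\widetilde{\mathcal G})=\mathfrak R(V)$, where $V=(v_1,\dots,v_t)$ holds one example from each environment. It may be a fixed column of $S$, or it may consist of fresh independent draws $v_i\sim\mathcal D_i$.

**Theorem 3.1.** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\mathcal L_p^{\mathcal B}(\ell,h)\le\frac1t\sum_{i=1}^t\mathcal R^{\mathcal B}_{\widehat{\mathcal D}_i}(\ell,h)+2\mathfrak R_t(\widetilde{\mathcal G})+3U\sqrt{\frac{\ln(1/\delta)}{2t}}.
$$

**Remark 1.** This implies [17, Theorem 3.1], which has $\ln(4/\delta)$ in place of $\ln(1/\delta)$ and the additional nonnegative terms $2\mathfrak R_{tn}(\widetilde{\mathcal G})+3U\sqrt{\ln(4/\delta)/(2tn)}$.

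### 3.2 The Case of Limited Environments

Now $\mathcal D_1,\dots,\mathcal D_t$ and the target distribution $\mathcal T$ are fixed and arbitrary. For $\boldsymbol\lambda\in\Delta^{t-1}$, define

$$
\mathcal D_{\boldsymbol\lambda}=\sum_{j=1}^t\lambda_j\mathcal D_j,
\qquad
\widehat d_{\boldsymbol\lambda}=\frac1t\sum_{i=1}^t\sum_{j=1}^t\lambda_j\,d(\widehat{\mathcal D}_i,\widehat{\mathcal D}_j).
$$

**Theorem 3.2.** *Fix $\boldsymbol\lambda\in\Delta^{t-1}$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\mathcal R^{\mathcal B}_{\mathcal T}(\ell,h)\le\frac1t\sum_{i=1}^t\mathcal R^{\mathcal B}_{\widehat{\mathcal D}_i}(\ell,h)+\widehat d_{\boldsymbol\lambda}+d(\mathcal T,\mathcal D_{\boldsymbol\lambda})+2\mathfrak R_{tn}(\widetilde{\mathcal G})+U\Big(\frac4{\sqrt t}+\|\boldsymbol\lambda\|_2\Big)\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$

The main theorem of Zou and Liu follows by comparing terms.

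**Corollary 3.3** ([17, Theorem 3.3]). *Let $\boldsymbol\lambda^\star$ minimize $d(\mathcal T,\mathcal D_{\boldsymbol\lambda})$ over $\Delta^{t-1}$, and put $\mathcal T_P=\mathcal D_{\boldsymbol\lambda^\star}$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\begin{aligned}
\mathcal R^{\mathcal B}_{\mathcal T}(\ell,h)\le{}&\frac1t\sum_{i=1}^t\mathcal R^{\mathcal B}_{\widehat{\mathcal D}_i}(\ell,h)+\frac1t\sum_{i,j}\lambda_j^\star\, d(\widehat{\mathcal D}_i,\widehat{\mathcal D}_j)+d(\mathcal T,\mathcal T_P)\\
&+4\mathfrak R_{tn}(\widetilde{\mathcal G})+2\mathfrak R_n(\widetilde{\mathcal G})+6U\sqrt{\frac{\ln(8/\delta)}{2tn}}+3U\sqrt{\frac{\ln(16t/\delta)}{2n}}.
\end{aligned}
$$

**Remark 2.** In [17], the one symbol $\mathfrak R_n(\widetilde{\mathcal G})$ stands for the complexities $\mathfrak R(S_1),\dots,\mathfrak R(S_t)$, which can differ. We use only that it is nonnegative. The corollary therefore holds whether the symbol is read as their maximum, a weighted average, or even their minimum.

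**Remark 3.** The empirical discrepancies already contain the sampling noise of the individual environments, and on average this noise makes the bound larger. This is why no separate term $\mathfrak R_n(\widetilde{\mathcal G})$ is needed. The noise remains inside $\widehat d_{\boldsymbol\lambda}$, so we do not claim a faster overall rate in $n$.

One confidence term in Theorem 3.2 need not decrease with $t$. A small example shows that this is unavoidable.

**Example 1.** Let $\widetilde{\mathcal G}=\{g\}$. Suppose that $g$ is uniform on $\{0,U\}$ under $\mathcal D_1$ and vanishes under the other environments. Take $\mathcal T=\mathcal D_1$, so that $\boldsymbol\lambda^\star=(1,0,\dots,0)$. Then $d(\mathcal T,\mathcal T_P)$ and all Rademacher complexities are zero, and

$$
\widehat{\mathcal D}g+\widehat d_{\boldsymbol\lambda^\star}=\tfrac1t\widehat{\mathcal D}_1g+\tfrac{t-1}t\widehat{\mathcal D}_1g=\widehat{\mathcal D}_1g.
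$$

The confidence term must therefore cover $\mathcal D_1g-\widehat{\mathcal D}_1g$. For fixed $\delta<1/2$, the central limit theorem forces it to have order at least $U/\sqrt n$, whatever the value of $t$.

## 4 Conclusion

Each of the two generalization theorems of Zou and Liu follows from one symmetrization and one concentration step, the same tools that give the classical bound for a single distribution. With limited environments, the only further ingredient is that empirical discrepancies dominate population risk differences in expectation. The proofs add no assumptions and yield smaller bounds.

## A Proofs

### A.1 Two Classical Tools

**Lemma A.1** (McDiarmid [12]). *Let $F$ be a measurable real function of $m$ independent random variables. Suppose that changing only the $k$-th variable changes $F$ by at most $c_k$. Then, with probability at least $1-\delta$,*

$$
F\le\mathbb EF+\Big(\sum_{k=1}^mc_k^2\Big)^{1/2}\sqrt{\frac{\ln(1/\delta)}2}.
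$$

To check its hypothesis, we use that a supremum moves by at most $c$ when each of its terms does. In particular, changing one of the $m$ entries of $Z$ moves $\mathfrak R(Z)$ by at most $U/m$.

The second tool is symmetrization. We include the textbook argument (see, e.g., [11]) to show that it does not need identical distributions.

**Lemma A.2.** *If $Z=(z_1,\dots,z_m)$ has independent entries, then*

$$
\mathbb E\sup_g\frac1m\sum_{k=1}^m\big(\mathbb Eg(z_k)-g(z_k)\big)\le2\,\mathbb E\,\mathfrak R(Z).
$$

*Proof of Lemma A.2.* Let $Z'$ be an independent copy of $Z$. Writing $\mathbb Eg(z_k)=\mathbb Eg(z_k')$ and moving this expectation outside the supremum bounds the left-hand side by

$$
\mathbb E\sup_g\frac1m\sum_k\big(g(z_k')-g(z_k)\big)
\overset a=\mathbb E\sup_g\frac1m\sum_k\sigma_k\big(g(z_k')-g(z_k)\big)
\overset b\le2\,\mathbb E\,\mathfrak R(Z).
$$

Here $a$ holds because exchanging $z_k$ and $z_k'$ for any set of indices preserves the joint law. In $b$ we split the supremum and use that $-\boldsymbol\sigma$ is distributed as $\boldsymbol\sigma$. □

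### A.2 Proof for the Average Case

*Proof of Theorem 3.1.* Let $\mu=\mathbb E_{\mathcal D\sim p}\mathcal D$, so that $\mathcal L_p^{\mathcal B}(\ell,h)=\mu g_h$. Define

$$
F=\sup_g\big(\mu g-\widehat{\mathcal D}g\big)-2\mathfrak R(V).
$$

**Step 1: the mean.** With the environments integrated out, $V$ and each column of $S$ have law $\mu^{\otimes t}$. Since $\widehat{\mathcal D}g$ is the average of the $n$ column averages, Lemma A.2 gives

$$
\mathbb E\sup_g\big(\mu g-\widehat{\mathcal D}g\big)
\le\frac1n\sum_{k=1}^n\mathbb E\sup_g\Big(\mu g-\frac1t\sum_{i=1}^tg(z_{ik})\Big)
\le2\,\mathbb E\,\mathfrak R(V).
$$

Thus $\mathbb EF\le0$.

**Step 2: the differences.** The $t$ blocks $(S_i,v_i)$ are independent. Changing one block moves the supremum by at most $U/t$ and $2\mathfrak R(V)$ by at most $2U/t$. By Lemma A.1, $F\le3U\sqrt{\ln(1/\delta)/(2t)}$ with probability at least $1-\delta$, which is the claim. □

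### A.3 Proof for Limited Environments

*Proof of Theorem 3.2.* Define

$$
F=\sup_g\big(\mathcal D_{\boldsymbol\lambda}g-\widehat{\mathcal D}g\big)-\widehat d_{\boldsymbol\lambda}-2\mathfrak R(S).
$$

**Step 1: the mean.** For every fixed $g$,

$$
\mathcal D_{\boldsymbol\lambda}g-\mathbb E\widehat{\mathcal D}g
\overset a=\mathbb E\Big[\frac1t\sum_{i,j}\lambda_j\big(\widehat{\mathcal D}_jg-\widehat{\mathcal D}_ig\big)\Big]
\overset b\le\mathbb E\,\widehat d_{\boldsymbol\lambda}.
$$

Here $a$ uses $\mathbb E\widehat{\mathcal D}_jg=\mathcal D_jg$ and $\sum_j\lambda_j=1$, and $b$ is the definition of $d$. Consequently,

$$
\mathbb EF\le\mathbb E\sup_g\big(\mathbb E\widehat{\mathcal D}g-\widehat{\mathcal D}g\big)-2\,\mathbb E\,\mathfrak R(S)\le0,
$$

by Lemma A.2 applied to the $tn$ entries of $S$.

**Step 2: the differences.** Change one example from environment $r$.

- The supremum moves by at most $U/(tn)$, and $2\mathfrak R(S)$ by at most $2U/(tn)$.
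- In $\widehat d_{\boldsymbol\lambda}$, only the discrepancies with $i=r$ or $j=r$ can move, each by at most $U/n$. Their total weight is at most $1/t+\lambda_r$.

So $F$ moves by at most $\frac Un(\frac4t+\lambda_r)$. Each environment has $n$ examples, and the triangle inequality in $\mathbb R^t$ gives

$$
\Big(n\sum_{r=1}^t\frac{U^2}{n^2}\Big(\frac4t+\lambda_r\Big)^2\Big)^{1/2}\le\frac U{\sqrt n}\Big(\frac4{\sqrt t}+\|\boldsymbol\lambda\|_2\Big).
$$

By Lemma A.1, with probability at least $1-\delta$,

$$
F\le U\Big(\frac4{\sqrt t}+\|\boldsymbol\lambda\|_2\Big)\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$

This proves the theorem, because the definitions of $d$ and $F$ give, for every $g$,

$$
\mathcal Tg\le\mathcal D_{\boldsymbol\lambda}g+d(\mathcal T,\mathcal D_{\boldsymbol\lambda})
\le\widehat{\mathcal D}g+\widehat d_{\boldsymbol\lambda}+d(\mathcal T,\mathcal D_{\boldsymbol\lambda})+2\mathfrak R(S)+F.\qquad\square
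$$

*Proof of Corollary 3.3.* The vector $\boldsymbol\lambda^\star$ is chosen from the population distributions and does not depend on the sample, so Theorem 3.2 applies to it. Since $\|\boldsymbol\lambda^\star\|_2\le1$ and Rademacher complexities are nonnegative, the bound of Theorem 3.2 is at most the stated one, term by term. □
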